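# Private Geometric Median in One Shot

Claude

*Autonomous unpublished manuscript*

## Abstract

The known efficient differentially private (DP) algorithms that approximate the geometric median with multiplicative error read the data adaptively. They estimate its scale, then its location, and then run an iterative optimizer. We determine when adaptivity is necessary, for every norm on $\mathbb R^d$ and up to polynomial factors.

For the Euclidean norm it is never necessary. One noisy sum of data-independent features releases the gradient of the objective at all points of a fine grid, with error $\tilde O(\sqrt d/\varepsilon)$. Up to logarithmic factors, this is the error needed for a single gradient.

For a general norm, we prove that a non-adaptive mechanism with polynomial sample complexity exists if and only if the norm can be approximated by a cosine sum of polynomial weight. The $\ell_p$ norm passes this test exactly when $p\le2$, and the Schatten-$p$ norm exactly when $p=2$. For the remaining values of $p$, non-adaptive mechanisms need $\exp(d^{\Omega(1)})$ samples, while adaptive ones need polynomially many.

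## 1 Introduction

Most algorithms for DP convex optimization return to the data many times. Each noisy gradient determines where the next one is taken. This is costly when the data is spread over many devices, and impossible when each record is seen only once. Smith, Thakurta and Upadhyay [STU17] asked whether such interaction can be avoided. Dagan and Feldman [DF20] showed that it cannot be avoided for general convex losses. It remains to understand which problems need it.

We answer this question for medians. Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $B$. For a dataset $x_1,\dots,x_n\in RB$, let
$$F(\theta)=\sum_{i=1}^n\|\theta-x_i\|,\qquad \mathsf{OPT}=\min_\theta F(\theta).$$
Given $\alpha\in(0,1]$ and a resolution $r\le R$, call $\hat\theta$ an **$(\alpha,r)$-median** if
$$F(\hat\theta)\le(1+\alpha)\mathsf{OPT}+nr.$$
The aim is to pay only for $\log(R/r)$, so that $R$ can be huge and $r$ negligible.

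**Baseline.** Haghifam, Steinke and Ullman [HSU24] achieved this for the Euclidean norm with $\tilde O(\sqrt d/(\alpha\varepsilon))$ samples. Kumar, Liu, Tian and Yang [KLTY25] improved the running time. These algorithms first find a small ball that holds most of the data, and only then choose their queries and noise. The order seems forced, since a mechanism that commits in advance knows neither the right scale nor which of $(R/r)^{\Omega(d)}$ locations to examine. *Can the median be recovered from one private measurement, chosen before anything is known about the data?*

| Norm | Samples in one shot | Accuracy |
|---|---|---|
| $\ell_2$ | $\tilde O(\sqrt d/(\alpha\varepsilon))$ by a noisy sum; $\tilde O(d/(\alpha\varepsilon)^2)$ by one local bit per user | every $\alpha$ |
| subspaces of $L_p$, $1\le p\le2$ | polynomial | every $\alpha$ |
| $\ell_p$, $2<p<\infty$ | at least $\exp(d^{\Omega(1)})$ | $\alpha=d^{-O(1)}$ |
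| $\ell_\infty$ | at least $\exp(\Omega(\sqrt d))$ | a constant $\alpha$ |
| Schatten-$p$, $p\ne2$ | at least $\exp(d^{\Omega(1)})$ | $\alpha=d^{-O(1)}$ |

*Table 1: Consequences of our results. With adaptivity, polynomially many samples suffice in every row. The $\tilde O$ hides polylogarithmic factors in $R/r$ and $1/\delta$.*

### 1.1 Contributions

We use one definition that covers two standard non-adaptive models.

**Definition 1.1 (One-shot mechanism).** A mechanism is *one-shot $(\varepsilon,\delta)$-DP* if it draws a seed independently of the data, and the following holds for every seed and every $i$. There is an $(\varepsilon,\delta)$-DP randomizer $\mathcal R_i$ of a single point such that the output is distributed as a randomized function of $\mathcal R_i(x_i)$ and $(x_j)_{j\ne i}$.

A non-interactive local protocol is one-shot. So is any post-processing of a *noisy sum* $\xi+\sum_i\Phi(x_i)$ that is DP for each choice of the features $\Phi$, where $\Phi$ and $\xi$ do not depend on the data. Here $\mathcal R_i(x)=\xi+\Phi(x)$. Our algorithms are of these two kinds, and our lower bounds hold for all one-shot mechanisms.

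**Definition 1.2 (Fourier complexity).** For $\eta\in(0,1)$, let $A(\eta)$ be the infimum of the total variation $|\mu|(\mathbb R^d)$ over signed measures $\mu$ such that
$$\Big|\,\|z\|-\int\cos\langle\omega,z\rangle\,d\mu(\omega)\Big|\le\eta\quad\text{for all }z\in B.$$

**The Euclidean objective at the price of one gradient.** We release the empirical characteristic function of the data, with Gaussian noise, at frequencies whose scales are log-uniform. This sketch determines all differences $F(\theta)-F(\theta')$ with error $\tilde O(\sqrt d/\varepsilon)\|\theta-\theta'\|$, up to the resolution (Theorem 3.1). The error shrinks with the distance, so the sketch is accurate at whatever scale and location the data has. Radius estimation, localization and fine-tuning all become post-processing.

**A characterization for every norm.** A family of norms admits one-shot medians with polynomially many samples if and only if $A(\eta)\le\mathrm{poly}(d,1/\eta)$ (Corollary 4.3). The upper bound turns an approximation at one scale into subgradients at all scales. The lower bound shows that a mechanism which finds minimizers also reveals differences of objective values.

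**Sharp thresholds.** We bound $A$ from below by a polynomial method, and classify the $\ell_p$ and Schatten norms completely (Theorem 5.1).

### 1.2 Related Work

Private data structures for sums of distances are given in [BLMST24], which handles $\ell_2$ by embedding it in $\ell_1$. Their guarantee is for a fixed query, and their additive error is linear in $R$. Random Fourier features are due to [RR07]. Noisy sums of such features are used for compressive learning [CSH+22] and kernel density estimation [WNM23]. Our sketch has the same form. What we add is the choice of frequencies and the uniform, scale-free guarantee.

Edmonds, Nikolov and Ullman [ENU20] characterize non-interactive local release of linear queries by the approximate $\gamma_2$ norm. Edmonds, Nikolov and Pitassi [ENP22] extend this to agnostic binary classification. The quantity $A$ is a translation-invariant relative of that norm, close to Barron's spectral norm [Bar93]. Those results concern additive error. They do not give logarithmic dependence on $R/r$, or a lower bound for outputting only a median.

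Several steps of our proofs follow earlier ideas:

- Two distributions with nearly equal Fourier transforms are hidden by a random translation, as in [DF20].
- Our hybrid argument is in the spirit of [CU21].
- Our use of Markov's polynomial inequality follows [NS94].
- Our decoder uses the accuracy certificates of [NOR10]. Cutting planes with inexact gradients appear in [FGV17, HSU24].

Andoni, Krauthgamer and Razenshteyn [AKR15] characterize norms for a different task, sketching the distance between two points. The threshold for $\ell_p$ is $p=2$ there as well.

### 1.3 Notation

The dual norm is $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants, which may depend on $p$ in Section 5. We take $\varepsilon\le1$, write $\beta$ for a failure probability, and set
$$L=\log(8R/r),\qquad\Lambda=dL+\log(1/\beta).$$
The triangle inequality gives
$$n\|\theta-y\|\le F(\theta)+F(y).\tag{1}$$
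In particular, the minimizers of $F$ lie in $2RB$.

Fix a net $\mathcal N\subset3RB$ with at most $(15R/r)^d$ points, and a rounding map $\theta\mapsto[\theta]\in\mathcal N$ with $\|\theta-[\theta]\|\le r$ on $3RB$. For the Euclidean norm, we round each coordinate toward zero to a multiple of $r/\sqrt d$. In both cases the size bound follows by comparing volumes.

## 2 Private Sketching

Our algorithms replace the subgradient of the norm by a field that is an average of sine waves.

**Definition 2.1.** A map $V:\mathbb R^d\to\mathbb R^d$ is an *$(\alpha,r)$-field* if, for all $\|z\|\le4R$,
$$\|V(z)\|_*\le1+\alpha,\qquad\langle V(z),z\rangle\ge(1-\alpha)\|z\|-r.$$
It has *weight* $\Gamma$ if there is a random pair $(a,\omega)\in\mathbb R^d\times\mathbb R^d$ with
$$V(z)=\mathbb E[a\sin\langle\omega,z\rangle]\ \text{ for all }z,\qquad \mathbb E\,e^{\langle a,v\rangle^2/\Gamma^2}\le2\ \text{ for all }v\in B.$$
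We write $G(\theta)=\sum_iV(\theta-x_i)$.

### 2.1 Step 1: Releasing the Field

> **Algorithm 1: $\mathtt{Sketch}$** (budget $\rho$-zCDP, length $m$)
> 1. Publicly draw independent copies $(a_j,\omega_j)$ of $(a,\omega)$, for $j\le m$.
> 2. Release $S_j=\sum_ie^{-\mathrm i\langle\omega_j,x_i\rangle}+\xi_j$. The real and imaginary parts of the $\xi_j$ are independent $N(0,2m/\rho)$.
> 3. Define $\hat G(\theta)=\frac1m\sum_ja_j\,\mathrm{Im}\big(e^{\mathrm i\langle\omega_j,\theta\rangle}S_j\big)$.

> **Algorithm 2: $\mathtt{OneBit}$** (local budget $\varepsilon$, with $\tau=\tanh(\varepsilon/2)$)
> 1. For each user $i$, publicly draw $(a_i,\omega_i)$ and a uniform phase $\phi_i\in[0,2\pi)$.
> 2. User $i$ sends $Y_i\in\{\pm1\}$ with mean $\tau\cos(\langle\omega_i,x_i\rangle+\phi_i)$.
> 3. Define $\hat G(\theta)=\frac2\tau\sum_ia_iY_i\sin(\langle\omega_i,\theta\rangle+\phi_i)$.

**Lemma 2.2.** *$\mathtt{Sketch}$ is $\rho$-zCDP and $\mathtt{OneBit}$ is locally $\varepsilon$-DP, for every value of the public randomness. If $V$ has weight $\Gamma$, then with probability at least $1-\beta$,*
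$$\Big\|\int_0^1(\hat G-G)\big(s\theta+(1-s)\theta'\big)\,ds\Big\|_*\le\mathcal E\quad\text{for all }\theta,\theta'\in\mathcal N.$$
*For $\mathtt{Sketch}$ with $m\ge C\Lambda$, we have $\mathcal E=C\Gamma\sqrt\Lambda\,(1/\sqrt\rho+n/\sqrt m)$. For $\mathtt{OneBit}$, we have $\mathcal E=C\Gamma\sqrt{n\Lambda}/\varepsilon$.*

The case $\theta=\theta'$ bounds $\|\hat G(\theta)-G(\theta)\|_*$.

### 2.2 Step 2: Decoding by Cutting Planes

**Lemma 2.3.** *Let $V$ be an $(\alpha,r)$-field with $\alpha\le1/4$. There is a procedure $\mathtt{Decode}$ that queries $O(d^2\log(3dR/r))$ points $\theta\in\mathcal N$. If each answer $g$ satisfies $\|g-G(\theta)\|_*\le\alpha n$, it returns an $(8\alpha,10r)$-median.*

$\mathtt{Decode}$ runs the ellipsoid method and returns a weighted average of its queries. It needs no function values and no estimate of the scale.

**Remark 2.4 (Adaptivity always suffices).** Let $V$ be an exact subgradient of the norm. In an Auerbach basis, $G(\theta)$ has $d$ coordinates, each a sum of $n$ numbers in $[-1,1]$. Error $\alpha n/d$ in each coordinate gives error at most $\alpha n$ in $\|\cdot\|_*$. Let the users answer each query of $\mathtt{Decode}$ with Laplace noise, splitting the budget evenly. This is an interactive local $\varepsilon$-DP protocol with $\mathrm{poly}(d,1/\alpha,1/\varepsilon,L)$ users, for every norm. ◁

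## 3 One-Shot Algorithms

### 3.1 The Euclidean Norm

Let $g\sim N(0,I_d)$. Independently, let $\lambda$ have density $1/(2L\lambda)$ on $[r/(32R^2),\,2/r]$. Put
$$\omega=\lambda g,\qquad a=\kappa g,\qquad\kappa=2L\sqrt{2/\pi}.\tag{2}$$
From the output of $\mathtt{Sketch}$, define
$$\hat F(\theta)=-\frac\kappa m\sum_j\lambda_j^{-1}\,\mathrm{Re}\big(e^{\mathrm i\langle\omega_j,[\theta]\rangle}S_j\big).$$

**Theorem 3.1.** *For the Euclidean norm, (2) defines a $(0,r)$-field of weight $4L$. It has the form $V(z)=\psi(\|z\|)\,z/\|z\|$, where*
$$0\le1-\psi(s)\le e^{-2s^2/r^2}+\frac r{10R}\quad\text{for }s\le4R.$$
*For every dataset, each of the following holds with probability at least $1-\beta$.*

1. *Run $\mathtt{Sketch}$ with $m\ge\rho n^2+C\Lambda$, and let $\mathcal E=CL\sqrt{\Lambda/\rho}$. Then $\|\hat G-G\|\le\mathcal E$ on all of $\mathcal N$. Moreover, for all $\theta,\theta'\in3RB$,*
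$$\big|(\hat F(\theta)-\hat F(\theta'))-(F(\theta)-F(\theta'))\big|\le\mathcal E\|\theta-\theta'\|+(2\mathcal E+4n)r.$$
2. *If $n\ge CL\sqrt\Lambda/(\alpha\sqrt\rho)$, a sketch of length $m=O(L^2\Lambda/\alpha^2)$ yields an $(\alpha,r)$-median in polynomial time.*
3. *If $n\ge CL^2\Lambda/(\alpha\varepsilon)^2$, then $\mathtt{OneBit}$ yields an $(\alpha,r)$-median in polynomial time.*

Thus $G$ equals $\nabla F$ up to the resolution. This gradient field is the spatial rank function, whose inverse gives the geometric quantiles [Cha96]. For $d=1$ it is an affine function of the empirical CDF.

**Remark 3.2 (Optimality).** If all $x_i$ have norm $R$, then $G(0)=-\psi(R)\sum_ix_i/R$ with $\psi(R)\ge1/2$. Estimating this one vector under $(\varepsilon,o(1/n))$-DP requires error $\Omega(\min\{n,\sqrt d/\varepsilon\})$ [BST14, Lemma 5.1]. So for $n\ge\sqrt d/\varepsilon$, the gradient bound in Item 1 is optimal up to logarithmic factors, even among adaptive mechanisms. ◁

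**Remark 3.3 (Constraints chosen later).** Suppose $\mathcal E\le\alpha n$ with $\alpha\le1/2$. Let $\Theta\subseteq3RB$ be any nonempty set, possibly chosen after the release. By Item 1 and (1), a minimizer $\hat\theta$ of $\hat F$ over $\Theta$ satisfies $F(\hat\theta)\le(1+4\alpha)\inf_\Theta F+12nr$. ◁

### 3.2 General Norms

**Lemma 3.4.** *Every norm on $\mathbb R^d$ has an $(\alpha,r)$-field of weight*
$$O\Big(A\Big(\frac{\alpha^3}{512d^2}\Big)\cdot\frac{d^2}{\alpha^2}\log\frac{2dR}{\alpha r}\Big).$$

**Theorem 3.5.** *For any norm, let $\Gamma=A(c\alpha^3/d^2)\,d^2\alpha^{-2}\log(2dR/(\alpha r))$. An $(\alpha,r)$-median can be computed with probability at least $1-\beta$ from the output of*

1. *$\mathtt{Sketch}$, if $n\ge C\Gamma\sqrt\Lambda/(\alpha\sqrt\rho)$;*
2. *$\mathtt{OneBit}$, if $n\ge C\Gamma^2\Lambda/(\alpha\varepsilon)^2$.*

## 4 Lower Bound on the Sample Complexity

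Say that a mechanism *solves the median problem* if, on every dataset in $(RB)^n$, it outputs an $(\alpha,r)$-median with probability at least $9/10$.

**Theorem 4.1.** *Fix any norm on $\mathbb R^d$ and $\eta\in(0,1)$. Let $\alpha\le c\eta^6/d^2$ and $R/r\ge2d/\alpha$. If a one-shot $(1,\frac1{25n})$-DP mechanism solves the median problem, then*
$$n\ge A(\eta)/4.$$
*For the $\ell_\infty$ norm, $\alpha\le c\eta^4$ suffices.*

The hard instances come from the dual of Definition 1.2. For a distribution $P$, write $f_P(\theta)=\mathbb E_{x\sim P}\|\theta-x\|$, and let $\hat P$ be its characteristic function.

**Lemma 4.2.** *Let $0<M<A(\eta)$. Let $t=2d/\eta$, or $t=2$ for $\ell_\infty$. There are symmetric distributions $P,Q$ on $B$ and a point $b\in tB$ such that*
$$\sup_\omega|\hat P(\omega)-\hat Q(\omega)|\le\frac2M,\qquad(f_P-f_Q)(0)-(f_P-f_Q)(b)\ge\frac\eta2.$$

The first property makes random translates of $P$ and $Q$ indistinguishable in one shot. The second concerns objective values, and $P$ and $Q$ both have a median at $0$. To separate the medians, we add anchor points and move them gradually from $0$ to $b$. The location of the median determines how fast the optimal value changes. So at some stage the two medians must differ.

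**Corollary 4.3 (Characterization).** *For a family of norms indexed by the dimension $d$, the following are equivalent.*

1. *$A(\eta)\le\mathrm{poly}(d,1/\eta)$ for all $\eta$.*
2. *A $\rho$-zCDP Gaussian noisy sum solves the median problem whenever $n\ge\mathrm{poly}(d,1/\alpha,L)/\sqrt\rho$.*
3. *A non-interactive local $\varepsilon$-DP protocol with one bit per user solves it whenever $n\ge\mathrm{poly}(d,1/\alpha,L)/\varepsilon^2$.*
4. *For all $\alpha$ and $R/r$, some one-shot $(1,\frac1{25n})$-DP mechanism solves it for some $n\le\mathrm{poly}(d,1/\alpha,R/r)$.*

In particular, a polynomial dependence on $R/r$ can always be improved to a polylogarithmic one.

## 5 The $\ell_p$ and Schatten Norms

**Theorem 5.1.** *Fix $p$, and in Items 2 and 3 let the dimension be sufficiently large.*

1. *Every finite-dimensional subspace of $L_p$, $1\le p\le2$, has $A(\eta)\le1/\eta$.*
2. *For $2<p\le\infty$, the norm of $\ell_p^d$ has $A(d^{-1/p}/144)\ge\exp\big(c\,d^{(1-1/p)(1-2/p)/2}\big)$.*
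3. *For $1\le p<2$, the Schatten-$p$ norm on $k\times k$ matrices has $A(c/k)\ge\exp\big(c\,k^{(2-p)/8}\big)$.*

Passing to a subspace cannot increase $A$, and the diagonal matrices form a copy of $\ell_p^k$. So Item 2 also covers the Schatten norms with $p>2$. The Schatten-$2$ norm is Euclidean. Together with Theorems 3.1, 3.5 and 4.1, this proves Table 1.

Both lower bounds use the next lemma. We apply it to a path of distributions along which the expected norm rises abruptly, while every cosine changes slowly.

**Lemma 5.2.** *Let $T\ge1$, and let $(Z_u)_{0\le u\le T}$ be random vectors in $\varrho B$. Put $\varphi(u)=\mathbb E\|Z_u\|$. Suppose that, for an integer $D\ge1$ and reals $h,H>0$:*

- *for every $\omega$, the function $u\mapsto\mathbb E\cos\langle\omega,Z_u\rangle$ is uniformly within $3\cdot2^{-D}$ of a polynomial of degree at most $D$;*
- *$\varphi(1)-\varphi(0)\ge h$, and $|\varphi(u)-\varphi(0)|\le H$ for all $u$;*
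- *$D^2<hT/(8H)$.*

*Then $A\big(h/(8\varrho)\big)\ge2^Dh/(24\varrho)$.*

## 6 Conclusion and Limitations

The Fourier complexity of a norm decides whether its private median needs adaptivity. The characterization is tight only up to polynomial factors, including in the argument of $A$. For a general norm our algorithm need not be computationally efficient. In the Euclidean case, we pay more factors of $\log(R/r)$ than the adaptive algorithms, and we do not claim that the dependence on $\alpha$ is optimal. We leave open how many rounds are needed when one is not enough, already for $\ell_\infty$.

## References

- [AKR15] A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. STOC 2015.
- [Bar93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
- [BLMST24] A. Backurs, Z. Lin, S. Mahabadi, S. Silwal, J. Tarnawski. Efficiently computing similarities to private datasets. ICLR 2024.
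- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [BST14] R. Bassily, A. Smith, A. Thakurta. Differentially private empirical risk minimization: efficient algorithms and tight error bounds. arXiv:1405.7085.
- [Cha96] P. Chaudhuri. On a geometric notion of quantiles for multivariate data. JASA, 1996.
- [CSH+22] A. Chatalic, V. Schellekens, F. Houssiau, Y.-A. de Montjoye, L. Jacques, R. Gribonval. Compressive learning with privacy guarantees. Information and Inference, 2022.
- [CU21] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
- [DF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC 2020.
- [ENP22] A. Edmonds, A. Nikolov, T. Pitassi. Learning versus refutation in noninteractive local differential privacy. arXiv:2210.15439.
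- [ENU20] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
- [FGV17] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA 2017.
- [HSU24] M. Haghifam, T. Steinke, J. Ullman. Private geometric median. arXiv:2406.07407.
- [KLTY25] S. Kumar, D. Liu, K. Tian, C. Yang. Private geometric median in nearly-linear time. arXiv:2505.20189.
- [McC67] C. McCarthy. $c_p$. Israel J. Math., 1967.
- [NOR10] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.
- [NS94] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.
- [RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.
- [Sch38] I. Schoenberg. Metric spaces and positive definite functions. Trans. AMS, 1938.
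- [STU17] A. Smith, A. Thakurta, J. Upadhyay. Is interaction necessary for distributed private learning? IEEE S&P 2017.
- [WNM23] T. Wagner, Y. Naamad, N. Mishra. Fast private kernel density estimation via locality sensitive quantization. ICML 2023.

## A Preliminaries

Two datasets are neighbors if one is obtained from the other by replacing a point. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta$ for all neighbors $X,X'$ and events $S$. For a randomizer of a single point, any two inputs are neighbors. All output spaces are standard Borel.

We use two facts about zero-concentrated DP (zCDP) from [BS16]. Adding $N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Also, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

Throughout the appendices, $U$ is uniform on $B$. For $\|z\|\le2t$, the set $tB\cap(tB+z)$ contains $z/2+(t-\|z\|/2)B$. Hence, for all $z$,
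$$\mathrm{TV}(tU,\,tU+z)=1-\frac{\mathrm{vol}(tB\cap(tB+z))}{\mathrm{vol}(tB)}\le\frac{d\|z\|}{2t}.\tag{3}$$

## B Proofs for Section 2

**Proof of Lemma 2.2.** The noiseless sketch has sensitivity at most $2\sqrt m$, which gives $\rho$-zCDP. In $\mathtt{OneBit}$, the likelihood ratio is at most $(1+\tau)/(1-\tau)=e^\varepsilon$.

For accuracy, fix $\theta,\theta'\in\mathcal N$, $v\in B$ and $y\ge1$. Put $\theta_s=s\theta+(1-s)\theta'$ and $e_j=\int_0^1e^{\mathrm i\langle\omega_j,\theta_s\rangle}ds$, so that $|e_j|\le1$. For $\mathtt{Sketch}$,
$$\int_0^1\langle\hat G(\theta_s),v\rangle ds=\frac1m\sum_j\langle a_j,v\rangle\,\mathrm{Im}\Big(e_j\sum_ie^{-\mathrm i\langle\omega_j,x_i\rangle}\Big)+\frac1m\sum_j\langle a_j,v\rangle\,\mathrm{Im}(e_j\xi_j).$$

The first average has independent terms with mean $\int_0^1\langle G(\theta_s),v\rangle ds$. Each term is bounded by $n|\langle a_j,v\rangle|$, and so is $O(n\Gamma)$-subgaussian. The average therefore deviates by at most $Cn\Gamma\sqrt{y/m}$, except with probability $2e^{-y}$.

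Given the public randomness, the second average is a centered Gaussian of variance at most $\frac2{\rho m}\sum_j\langle a_j,v\rangle^2$. By the exponential moment bound, $\sum_j\langle a_j,v\rangle^2\le2m\Gamma^2$ except with probability $2^me^{-2m}\le e^{-m}$. So the second average is at most $C\Gamma\sqrt{y/\rho}$ in absolute value, except with probability $2e^{-y}+e^{-m}$.

For $\mathtt{OneBit}$, the identity $\mathbb E_\phi[2\sin(u+\phi)\cos(u'+\phi)]=\sin(u-u')$ shows that $\hat G$ is unbiased. The integral is then a sum of $n$ independent $O(\Gamma/\varepsilon)$-subgaussian terms. It deviates by at most $C\Gamma\sqrt{ny}/\varepsilon$, except with probability $2e^{-y}$.

Take $y=C\Lambda$, and a union bound over $\mathcal N^2$ and over a $\frac12$-net of $B$ with at most $5^d$ points. The dual norm is at most twice the maximum over this net. ∎

**Proof of Lemma 2.3.** Let $g$ be the answer at $\theta\in\mathcal N$. Write $\theta-y=(\theta-x_i)-(y-x_i)$. Since $\|\theta-x_i\|\le4R$, Definition 2.1 gives
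$$\langle G(\theta),\theta-y\rangle\ge(1-\alpha)F(\theta)-(1+\alpha)F(y)-nr$$
for every $y$. By (1), the error in $g$ changes the left side by at most $\alpha(F(\theta)+F(y))$. Thus
$$\langle g,\theta-y\rangle\ge(1-2\alpha)F(\theta)-(1+2\alpha)F(y)-nr,\qquad\|g\|_*\le\tfrac32n.\tag{4}$$

By John's theorem, there is an ellipsoid between $3RB$ and $3\sqrt d\,RB$. Start the ellipsoid method from it, and treat each center $c_t$ as follows.

- If $c_t\notin3RB$, make a cut that keeps $3RB$.
- Otherwise query $\theta_t=[c_t]$, receive $g_t$, and keep $\{y:\langle g_t,c_t-y\rangle\ge0\}$. Stop if $g_t=0$.

If the method does not stop, then after $O(d^2\log(3dR/r))$ steps the volume is below $\mathrm{vol}(rB)$.

We claim that each $y\in2RB$ has a query $t$ with $\langle g_t,\theta_t-y\rangle\le3nr$. This is clear if some $g_t=0$. Otherwise, some point $y'$ of $y+rB\subseteq3RB$ was discarded, necessarily by a query. Then $\langle g_t,c_t-y'\rangle<0$, and so $\langle g_t,\theta_t-y\rangle\le2r\|g_t\|_*\le3nr$.

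By the minimax theorem, some probability vector $w$ satisfies
$$\max_{y\in2RB}\sum_tw_t\langle g_t,\theta_t-y\rangle=\sum_tw_t\langle g_t,\theta_t\rangle+2R\Big\|\sum_tw_tg_t\Big\|_*\le3nr.$$
$\mathtt{Decode}$ finds $w$ for which this convex function is at most $4nr$, and returns $\hat\theta=\sum_tw_t\theta_t$. Average (4) with $y$ a minimizer of $F$. By convexity,
$$(1-2\alpha)F(\hat\theta)\le(1+2\alpha)\mathsf{OPT}+5nr.$$
Since $\alpha\le1/4$, the lemma follows. ∎

## C Proofs for Section 3

**Proof of Theorem 3.1.** Let $\lambda_-=r/(32R^2)$ and $\lambda_+=2/r$, so that $\log(\lambda_+/\lambda_-)=2L$. Gaussian integration by parts gives $\mathbb E_g[g\sin(\lambda\langle g,z\rangle)]=\lambda ze^{-\lambda^2\|z\|^2/2}$. Therefore
$$V(z)=\sqrt{\tfrac2\pi}\,z\int_{\lambda_-}^{\lambda_+}e^{-\lambda^2\|z\|^2/2}d\lambda=\psi(\|z\|)\frac z{\|z\|},$$
where $\psi(s)=\Pr[\lambda_-s\le|N(0,1)|\le\lambda_+s]$.

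We have $1-\psi(s)\le e^{-\lambda_+^2s^2/2}+0.8\lambda_-s$, which gives the stated bound on $\psi$. That bound implies
$$s(1-\psi(s))\le r\ \text{ for }s\le4R,\qquad\int_0^{4R}(1-\psi)\le2r.$$
So $V$ is a $(0,r)$-field. It has weight $4L$, because $4L\ge2\kappa$ and $\mathbb Ee^{N(0,1)^2/4}=\sqrt2$.

*Item 1.* The bound on $\hat G-G$ is Lemma 2.2. Next, $G$ is the gradient of
$$F_r(\theta)=\sum_i\int_0^{\|\theta-x_i\|}\psi,$$
and $0\le F-F_r\le2nr$ on $3RB$. Also, $\hat G$ is the gradient of the formula for $\hat F$ without rounding. Integrate along the segment from $[\theta']$ to $[\theta]$ and apply Lemma 2.2:
$$\big|\hat F(\theta)-\hat F(\theta')-F_r([\theta])+F_r([\theta'])\big|\le\mathcal E\,(\|\theta-\theta'\|+2r).$$
Replacing $F_r$ by $F$ costs at most $2nr$. Undoing the two roundings costs at most $2nr$ more.

*Items 2 and 3.* Use resolution $r/10$. The assumptions on $n$ and the choice of $m$ give $\mathcal E\le\alpha n/8$ in Lemma 2.2. Now apply Lemma 2.3 with $\alpha/8$. Each query takes $O(md)$ arithmetic operations, and $w$ is found by approximately solving a second-order cone program. ∎

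**Proof of Lemma 3.4.** Put $\eta=\alpha^3/(512d^2)$ and $\gamma=\alpha^2/(256d)$. Choose $f(z)=\int\cos\langle\omega,z\rangle d\mu$ within $\eta$ of the norm on $B$, with $|\mu|(\mathbb R^d)\le2A(\eta)$.

*Step 1: One scale.* For a function $e$, write $e_\gamma(z)=\mathbb E\,e(z+\gamma U)$. If $|e|\le b$ on $B$, then (3) shows that $e_\gamma$ is $(db/\gamma)$-Lipschitz on $(1-\gamma)B$. If $|e|\le b$ everywhere, this holds everywhere.

The smoothing of $\cos\langle\omega,\cdot\rangle$ is $\hat u(\omega)\cos\langle\omega,\cdot\rangle$, where $\hat u(\omega)=\mathbb E\cos\langle\omega,\gamma U\rangle$. Hence $|\hat u(\omega)|\,\|\omega\|_*\le d/\gamma$. It follows that
$$W(z):=\nabla f_\gamma(z)=-\int\omega\,\hat u(\omega)\sin\langle\omega,z\rangle\,d\mu(\omega)$$
has the form $\mathbb E[a\sin\langle\omega,z\rangle]$ with $\|a\|_*\le2A(\eta)d/\gamma$.

Let $N(z)=\mathbb E\|z+\gamma U\|$. This function is convex, even, differentiable and $1$-Lipschitz. By convexity and Jensen's inequality,
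$$\langle\nabla N(z),z\rangle\ge N(z)-N(0)\ge\max\{0,\|z\|-\gamma\}.$$
For $\|z\|\le1/2$, the Lipschitz bound for $e=f-\|\cdot\|$ gives $\|W(z)-\nabla N(z)\|_*\le d\eta/\gamma=\alpha/2$. After rescaling, for $\|z\|\le s/2$,
$$\|W(z/s)\|_*\le1+\tfrac\alpha2,\qquad\langle W(z/s),z\rangle\ge(1-\tfrac\alpha2)\|z\|-\min\{\|z\|,\gamma s\}.\tag{5}$$

*Step 2: Gluing the scales.* Let $K=B/4$ and $w(z)=\mathrm{vol}(K\cap(K+z))/\mathrm{vol}(K)$. Then $w(z)=0$ for $\|z\|\ge1/2$, and $1-w(z)\le2d\|z\|$ by (3). Convexity of $K$ gives $w(2z)\le w(z)$.

Let $s_j=2^{-j}\cdot32dR/\alpha$, and let $J$ be the first index with $s_J\le r$. Define
$$\chi_j(z)=w(z/s_j)-w(z/s_{j+1}),\qquad V(z)=\sum_{j=0}^{J-1}\chi_j(z)\,W(z/s_j).$$
The $\chi_j$ are nonnegative and sum to at most $1$. Moreover, (5) applies whenever $\chi_j(z)\neq0$. Hence $\|V\|_*\le1+\alpha/2$.

If $\|z\|<r/2$, then $\langle V(z),z\rangle\ge-\frac\alpha2\|z\|\ge\|z\|-r$.

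Now let $r/2\le\|z\|\le4R$. Then $\sum_j\chi_j(z)=w(z/s_0)\ge1-\alpha/4$. The indices with $s_j>32d\|z\|/\alpha$ form an initial segment. If it ends at $j^*$, their total weight is at most
$$1-w(z/s_{j^*+1})\le4d\|z\|/s_{j^*}\le\alpha/8.$$
Every other index has $\gamma s_j\le\alpha\|z\|/8$. So (5) gives
$$\langle V(z),z\rangle\ge\big[(1-\tfrac\alpha4)(1-\tfrac\alpha2)-\tfrac\alpha4\big]\|z\|\ge(1-\alpha)\|z\|.$$

*Step 3: The weight.* As a normalized autocorrelation, $w$ is the characteristic function of a symmetric random vector $\omega'$. Symmetry gives
$$w(z/s')\sin\langle\omega,z/s\rangle=\mathbb E_{\omega'}\sin\langle\omega/s+\omega'/s',z\rangle.$$
Thus $V$ is a signed sum of $2J$ fields of the form $\mathbb E[a\sin\langle\omega,z\rangle]$, each with $\|a\|_*\le2A(\eta)d/\gamma$. Choosing one of them uniformly represents $V$ with $\|a\|_*\le4JA(\eta)d/\gamma$. Twice this bound is a valid weight. ∎

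**Proof of Theorem 3.5.** Take the $(\alpha/8,r/10)$-field of Lemma 3.4. For $\mathtt{Sketch}$, take $m=\lceil C\Gamma^2\Lambda/\alpha^2\rceil$. In both cases Lemma 2.2 gives $\mathcal E\le\alpha n/8$, and Lemma 2.3 applies. ∎

## D Proofs for Section 4

**Proof of Lemma 4.2.** The cosine integrals of total variation at most $M$ form a convex subset of $C(B)$. This set misses the open ball of radius $\eta$ around $\|\cdot\|$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $B$, of total variation $1$, with
$$\int\|x\|\,d\nu\ge\eta+M\sup_\omega\Big|\int\cos\langle\omega,x\rangle\,d\nu\Big|.$$
Symmetrize $\nu$, which changes neither side. The left side is at most $1$, so $\sup|\hat\nu|\le1/M$.

The measure $\nu-\hat\nu(0)\delta_0$ has mass zero and total variation at most $2$. Its Fourier transform is bounded by $2/M$. Add the same atom at $0$ to its positive and negative parts to obtain probability measures $P$ and $Q$. They are symmetric, and $(f_P-f_Q)(0)\ge\eta$.

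It remains to find $b\in tB$ with $(f_P-f_Q)(b)\le\eta/2$. For $\ell_\infty$, take $b=(2,0,\dots,0)$. Then $\|b-x\|_\infty$ is affine in $x$ on $B$, so symmetry gives $f_P(b)=f_Q(b)=2$.

For a general norm, let $N(x)=\mathbb E\|tU+x\|$. It is convex and even, so $N(x)\ge N(0)$. Let $g$ be the gradient of the norm, which exists almost everywhere and is odd. For $x\in B$, convexity and (3) give
$$N(x)-N(0)\le\mathbb E\langle g(tU+x),x\rangle\le\mathbb E\langle g(tU),x\rangle+2\cdot\frac d{2t}=\frac\eta2.$$
Therefore $\mathbb E(f_P-f_Q)(tU)=\int N\,d(P-Q)\le\eta/2$, and a suitable $b$ exists. ∎

**Lemma D.1.** *Let $\mathcal R$ be a $(1,\delta)$-DP randomizer on $(d+1)B$. Let $P,Q$ be distributions on $B$, and let $P_z,Q_z$ be their translates by $z$. If $z$ is uniform on $dB$, then*
$$\mathbb E_z\,\mathrm{TV}\big(\mathcal R(P_z),\mathcal R(Q_z)\big)\le\tfrac94\sup|\hat P-\hat Q|+\delta.$$

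*Proof.* Let $\pi$ be the law of $\mathcal R(0)$. Take the density with respect to $\pi$ of the absolutely continuous part of $\mathcal R(x)$, and truncate it at $e$. Call the result $q_y(x)$, where $y$ is the output. By privacy, the law of $\mathcal R(x)$ is $q_y(x)\pi(dy)$ plus a nonnegative measure of mass at most $\delta$. With $\nu=P-Q$, the total variation distance is thus at most
$$\delta+\frac12\int\Big|\int q_y(x+z)\,d\nu(x)\Big|\,\pi(dy).$$
Extend $q_y$ by zero outside $(d+1)B$. For each $y$, Plancherel's theorem gives
$$\mathbb E_z\Big|\int q_y(x+z)\,d\nu(x)\Big|^2\le\frac{\sup|\hat\nu|^2\,\|q_y\|_{L^2}^2}{\mathrm{vol}(dB)}\le\sup|\hat\nu|^2\,e^2\Big(1+\frac1d\Big)^d\le e^3\sup|\hat\nu|^2.$$
Apply Cauchy–Schwarz, and note that $e^{3/2}/2\le9/4$. ∎

**Proof of Theorem 4.1.** Take $M,t,P,Q,b$ from Lemma 4.2. Set
$$K=\lceil32t/\eta\rceil,\qquad n_0=(3000K/\eta)^2.$$
In both cases of the theorem, $\alpha\le4c\eta^4/t^2$. For small enough $c$, this gives
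$$\alpha<\frac1{4n_0},\qquad2\alpha t\le\frac\eta{200K}.$$

Rescale the problem so that $r=\alpha t$. Then $R\ge2dt\ge d+t$. Each dataset below lies in $z+tB$ for some $z\in dB$. It is therefore a valid input with $\mathsf{OPT}\le nt$, and an $(\alpha,r)$-median for it has excess loss at most $E:=2\alpha nt$.

*Step 1: We have $n\ge n_0$.* Suppose not, so that $E<t/2$. Fix $v$ with $\|v\|=t$. There are two datasets supported on $\{0,v\}$ that differ in at most two points and have opposite strict majorities. For each, the excess loss of a point is at least its distance from the majority point. So their sets of $(\alpha,r)$-medians are disjoint. Group privacy gives $0.9\le0.1e^2+(1+e)/25$, which is false.

*Step 2: Moving the anchors.* Let $\ell=\lceil n/(2K)\rceil$ and $n_1=n-K\ell$, so that $n/4\le n_1\le n/2$. For $0\le k\le K$, let the dataset $X_k^P$ consist of

- $n_1$ independent samples from $P$, the same for all $k$;
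- $k\ell$ copies of $b$ and $(K-k)\ell$ copies of $0$.

Let $O_k^P$ be its optimal value. Passing from $k$ to $k+1$ adds $\ell\,s(\theta)$ to the objective, where
$$s(\theta)=\|\theta-b\|-\|\theta\|\in[-t,t].$$
So the slopes $\sigma_k^P=\mathbb E[O_{k+1}^P-O_k^P]/\ell$ lie in $[-t,t]$. Make the same definitions for $Q$.

The anchors are at least half of the data. Hence $0$ is optimal for $k=0$, and $b$ is optimal for $k=K$. This gives $\mathbb EO_0^P=n_1f_P(0)$ and $\mathbb EO_K^P=n_1f_P(b)$, and likewise for $Q$. By Lemma 4.2,
$$\sum_{k=0}^{K-1}(\sigma_k^Q-\sigma_k^P)\ge\frac{n_1\eta}{2\ell}\ge\frac{K\eta}8.$$
Dropping $\sigma_0^Q$ and $\sigma_{K-1}^P$ costs at most $2t\le K\eta/16$. Pairing the remaining terms, we find $1\le k\le K-1$ with
$$\sigma_k^Q-\sigma_{k-1}^P\ge\eta/16.\tag{6}$$

*Step 3: A median distinguishes $X_k^P$ from $X_k^Q$.* Suppose $\theta$ has excess loss at most $E$ on $X_k^Q$. Evaluating the objective of $X_{k+1}^Q$ at $\theta$ gives
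$$\ell s(\theta)\ge O_{k+1}^Q-O_k^Q-E.$$
Suppose instead that $\theta$ has excess loss at most $E$ on $X_k^P$. Evaluating the objective of $X_{k-1}^P$ gives
$$\ell s(\theta)\le O_k^P-O_{k-1}^P+E.$$

Changing one sample within $B$ changes an optimal value by at most $2$. By the Efron–Stein inequality, each optimal value has variance at most $n$. It is thus within $10\sqrt n$ of its mean with probability at least $0.99$. Also,
$$\frac{E+20\sqrt n}\ell\le2K\Big(2\alpha t+\frac{20}{\sqrt{n_0}}\Big)<\frac\eta{32}.$$

Fix $z\in dB$, translate both datasets by $z$, and let $\hat\theta$ be the output of the mechanism. Consider the event
$$s(\hat\theta-z)>\sigma_k^Q-\eta/32.$$
It has probability at least $0.88$ on $X_k^Q+z$. By (6), it has probability at most $0.12$ on $X_k^P+z$. So for every $z$, the two output distributions are at total variation distance at least $0.76$.

*Step 4: Distinguishing requires many samples.* Fix $z$ and the seed. Change the laws of the $n_1$ samples from $P_z$ to $Q_z$, one at a time. When the $i$th law is changed, the other points are independent of $x_i$ and keep their joint law. By Definition 1.1 and data processing, the output distribution moves by at most $\mathrm{TV}(\mathcal R_i(P_z),\mathcal R_i(Q_z))$.

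The randomizer $\mathcal R_i$ does not depend on $z$. Average over the seed and a uniform $z\in dB$, and apply Lemma D.1:
$$0.76\le\frac n2\Big(\frac9{2M}+\frac1{25n}\Big).$$
Hence $n\ge M/4$. Let $M$ increase to $A(\eta)$. ∎

**Proof of Corollary 4.3.** By Theorem 3.5, Item 1 implies Items 2 and 3. Item 3 implies Item 4 directly. Item 2 implies Item 4 on taking $\rho=1/(9\log(25n))$, which gives $(1,\frac1{25n})$-DP. Finally, given $\eta$, apply Item 4 with $\alpha=c\eta^6/d^2$ and $R/r=2d/\alpha$. Theorem 4.1 gives $A(\eta)\le4n\le\mathrm{poly}(d,1/\eta)$. ∎

## E Proofs for Section 5

**Proof of Lemma 5.2.** Suppose the conclusion fails. Then some cosine integral $f$ of total variation at most $2^Dh/(24\varrho)$ is within $h/(8\varrho)$ of the norm on $B$.

The function $u\mapsto\varrho\,\mathbb Ef(Z_u/\varrho)$ is within $h/8$ of $\varphi$. It is also within $h/8$ of a polynomial $\pi$ of degree at most $D$. This follows by integrating the first hypothesis, since the distance to the space of such polynomials is a seminorm.

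Hence $\pi(1)-\pi(0)\ge h/2$, while $|\pi-\varphi(0)|\le H+h/4\le2H$ on $[0,T]$. Markov's polynomial inequality gives $|\pi'|\le4D^2H/T<h/2$ on $[0,T]$, a contradiction. ∎

**Proof of Theorem 5.1.**

*Item 1.* For $1\le p\le2$, the function $e^{-2\eta\|z\|}$ is positive definite on $L_p$ [Sch38]. By Bochner's theorem, its restriction to a finite-dimensional subspace is the cosine transform of a probability measure. So $(1-e^{-2\eta\|z\|})/(2\eta)$ is a cosine integral of total variation at most $1/\eta$. It is within $\eta$ of $\|z\|$ on $B$.

*Item 2.* We hide sparse spikes under dense noise. Let
$$\tau=d^{-1/p}/4,\qquad T=\tau^2d/6=d^{1-2/p}/96.$$
Let $Y$ be uniform on $[-\tau,\tau]^d$, so that $\|Y\|_p\le1/4$. Independently, let $S_u$ have independent coordinates, each a uniform sign with probability $u/d$ and zero otherwise. Then
$$\chi(u):=\mathbb E\cos\langle\omega,Y+S_u\rangle=\prod_{j=1}^d\frac{\sin\tau\omega_j}{\tau\omega_j}\Big(1-\frac ud(1-\cos\omega_j)\Big).$$

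We have $|\sin y/y|\le\exp(-\min\{y^2,1\}/6)$ for all real $y$. Also, $\min\{\tau^2\omega_j^2,1\}\ge2\tau^2(1-\cos\omega_j)$. So for complex $u$, the $j$th factor has modulus at most
$$\exp\Big(\Big(\frac{|u|}d-\frac{\tau^2}3\Big)(1-\cos\omega_j)\Big).$$
Thus $|\chi|\le1$ on the disc $|u|\le2T$. By Cauchy's estimates, the Taylor polynomial of $\chi$ of degree $D$ has error at most $2^{-D}$ on $[0,T]$.

Let $N$ be the number of nonzero coordinates of $S_u$. Set $Z_u=Y+S_u$ if $N\le4T$, and $Z_u=Y$ otherwise. For $D\le T$,
$$\Pr[N>4T]\le2^{-4T}\,\mathbb E2^N\le2^{-4T}e^T\le2^{-D}.$$
So the first hypothesis of Lemma 5.2 holds. We can take $\varrho=H=3T^{1/p}$.

At $u=1$, the event $1\le N\le4T$ has probability at least $1-1/e-1/4>1/3$. On this event, $\|Z_1\|_p\ge3/4\ge\|Y\|_p+1/2$. Off it, $Z_1=Y$. So we can take $h=1/6$.

Let $D$ be the largest integer with $D^2<T^{1-1/p}/144$. Lemma 5.2 gives
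$$A\Big(\frac1{144\,T^{1/p}}\Big)\ge\frac{2^D}{432\,T^{1/p}}.$$
Since $T\le d$ and $A$ is nonincreasing, Item 2 follows.

*Item 3.* Here the spike has rank one. Write $\|\cdot\|_p$ for the Schatten norm. Let $W$ be a $k\times k$ matrix with independent $N(0,1/k)$ entries. Let $Y=yy'^\top/k$, where $y,y'$ are independent uniform sign vectors. The only nonzero singular value of $Y$ is $1$. Put $T=\sqrt k$, and let $D\le k^{1/4}$. For every matrix $\Omega$,
$$\chi(u):=\mathbb E\cos\langle\Omega,W+12\sqrt u\,Y\rangle=e^{-\|\Omega\|_2^2/(2k)}\;\mathbb E\cos\big(12\sqrt u\,\langle\Omega,Y\rangle\big).$$

If $\|\Omega\|_2^2\ge2kD$, then $\chi$ is within $2^{-D}$ of the zero polynomial. Otherwise, apply Khintchine's inequality twice, with Minkowski's inequality in between:
$$\mathbb E(y^\top\Omega y')^{2D}\le((2D-1)!!)^2\|\Omega\|_2^{2D}\le(2D)!\,\|\Omega\|_2^{2D}.$$
Replace the cosine by its Taylor polynomial of degree $2D-2$. The result is a polynomial in $u$ of degree less than $D$. For large $k$, its error on $[0,T]$ is at most
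$$\big(144T\|\Omega\|_2^2/k^2\big)^D\le(288TD/k)^D\le2^{-D}.$$

Let $\mathcal G$ be the event that $\|W\|_\infty\le3$ and $\|W\|_2^2\ge k/2$. By standard Gaussian concentration, it fails with probability at most $e^{-ck}\le2^{-D}$. Set $Z_u=(W+12\sqrt u\,Y)\mathbf 1_{\mathcal G}$. The first hypothesis of Lemma 5.2 then holds, and we can take $\varrho=15k^{1/p}$. On $\mathcal G$, the quantity $M=\|W\|_p^p$ lies in $[k/6,9k]$.

To bound $H$, we use McCarthy's inequality for $1\le p\le2$ [McC67]:
$$\|X+X'\|_p^p+\|X-X'\|_p^p\le2\|X\|_p^p+2\|X'\|_p^p.$$
Together with the symmetry of $Y$ and Jensen's inequality, it shows that on $\mathcal G$,
$$0\le\mathbb E_Y\|Z_u\|_p-\|W\|_p\le\big(M+(144T)^{p/2}\big)^{1/p}-M^{1/p}\le CT^{p/2}k^{1/p-1}=:H.$$

To bound $h$, write $\sigma_j$ for the $j$th largest singular value. On $\mathcal G$ we have $\sigma_1(Z_1)\ge9$. Since $Y$ has rank one, Weyl's inequality gives $\sigma_j(Z_1)\ge\sigma_{j+1}(W)$ for $j\ge2$. Hence
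$$\|Z_1\|_p^p\ge M+9^p-2\cdot3^p\ge M+3.$$
So we can take $h=ck^{1/p-1}$.

Now $hT/H=\Theta(T^{1-p/2})$ and $h/\varrho=\Theta(1/k)$. Lemma 5.2 applies with $D=\lfloor c\,k^{(2-p)/8}\rfloor$ for a small enough $c$, and gives Item 3. ∎
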